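\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hspace*{\fill}$\Box$\smallskip}

\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent\textbf{#1}:}

\begin{document}

\title{A Note on the Number of Bidders Needed for Deterministic Truthful
Approximation in Extended Multi-Unit Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an extended multi-unit auction, $m$ identical items must all be allocated, and each valuation is monotone except at one quantity. Dobzinski showed that with two bidders, no efficient deterministic truthful mechanism has a bounded approximation ratio. We ask whether more bidders help. We prove that with $n$ bidders, every deterministic mechanism that is truthful and has ratio $C$ on all real valuations of this kind needs $(m/2)^{1/(n-1)}-2$ bits of communication, already on integer values of $O(n\log^2(Cnm))$ bits. The exponent is tight: there is a deterministic truthful $n$-approximation in which the bidders send $O(n\cdot m^{1/(n-1)})$ numbers. Thus the cost of truthfulness is unbounded for every fixed $n$, and deterministic truthful mechanisms with polynomial communication and ratio $2^{poly(n,\log m)}$ exist exactly when $n=\Omega(\log m/\log\log m)$.
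\end{abstract}

\section{Introduction}

How much welfare is lost when an efficient algorithm is also required to be truthful? Lavi, Mu'alem and Nisan \cite{LMN03} proved a loss of a factor of $2$ in multi-unit auctions with two bidders where all items must be allocated. Dobzinski \cite{D09} allowed each of the two valuations to break monotonicity at a single quantity, and showed that the loss of deterministic mechanisms becomes unbounded. His proof uses the characterization of such two-bidder mechanisms as affine maximizers \cite{DS08}.

A lower bound for two bidders usually extends to more bidders by adding dummies. Here it does not. A third bidder who is known to value nothing can be handed all unwanted items. We can then let the higher of the first two bidders take his favorite quantity at the second price, which is a truthful $2$-approximation. Of course, a real third bidder may be the one with the highest value, and then he must receive exactly what he wants. Can bidders dispose of each other's leftovers, and if so, how many bidders does it take?

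We show that the communication needed by deterministic truthful mechanisms is essentially $m^{1/(n-1)}$. The upper bound is simple: the leftover of the winner is written as a number with $n-1$ digits, and each loser takes one digit (Theorem~\ref{thm:upper}). Our main result, Theorem~\ref{thm:lower}, is a lower bound of $(m/2)^{1/(n-1)}-2$ bits for every deterministic mechanism that is truthful and has a finite ratio on the real domain described below. The ratio affects only the length of the numbers in the hard instances.

We know of no earlier lower bound for this setting with $n\geq 3$. The two-bidder characterization is not available, since once two bidders may leave items unallocated there are good truthful mechanisms that are not affine maximizers \cite{DN11}. The known characterizations that reach more bidders assume independence of irrelevant alternatives \cite{LMN03} or scalability \cite{DN11}, and we assume neither. In combinatorial auctions, communication gaps were proved by Assadi et al.\ \cite{AKSW20} for two bidders and by Ron et al.\ \cite{RTWZ24} for three or more. These gaps are constant factors. The larger gaps of \cite{DRV22,Q26} concern the stronger requirement that following the protocol be a dominant strategy.

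As in \cite{D16,RTWZ24}, we study the menu of a single bidder, and we finish with a fooling set in the style of Nisan and Segal \cite{NS06}. Most of the work goes into finding a profile at which this menu is rich. We reach one by a random walk on the valuations of the other bidders. Its analysis borrows from the theory of random walks the idea of bounding total variation distance by an entropy increment (see, e.g., \cite{BDKY15}).

\head{The Setting} there are $m\geq 2$ identical items and $n\geq 2$ bidders. A valuation is a function $v:\{0,\ldots,m\}\to\mathbb R_{\geq 0}$ with $v(0)=0$ that is \emph{almost monotone}: for some private $k\geq 1$ it is nondecreasing on $\{0,\ldots,m\}\setminus\{k\}$. An allocation $(x_1,\ldots,x_n)$ must satisfy $\sum_i x_i=m$. A mechanism has ratio $C$ if its welfare $\sum_i v_i(x_i)$ is always at least $1/C$ of the optimum. Note that the optimum is at least every single value $v_i(t)$.

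\vspace{0.1in}\noindent As in \cite{D09}, truthfulness and the ratio are required for all real almost monotone valuations. Communication is measured on valuations whose values are $\beta$-bit integers, in the deterministic blackboard model, where the transcript must determine the allocation. Polynomial communication means $poly(n,\log m,\beta)$ bits.

\section{Preliminaries: Menus and Critical Values}\label{sec:prelim}

In this section and the next, fix a deterministic truthful mechanism with ratio $C$, rounded up to an integer. By the taxation principle, each bidder faces a \emph{menu} of prices (possibly infinite) determined by the other valuations, and receives a quantity that maximizes his profit.

Call bidder $n$ the \emph{leader} and the other $N=n-1$ bidders \emph{followers}. A \emph{profile} is a list $w=(w_1,\ldots,w_N)$ of monotone valuations, and $\|w\|=\sum_j w_j(m)$. We write $w+_jd$ for the result of adding a function $d$ with $d(0)=0$ to $w_j$. Let $\id(x)=x$ and $\one(x)=\min(x,1)$.

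If the leader values only the quantity $t\geq1$, at more than $C\|w\|$, then he must receive $t$. Hence his prices $p_w(1),\ldots,p_w(m)$ are finite and differ by at most $C\|w\|$. His discount for leaving $r$ items, $0\leq r<m$, is
\[ u_r(w)=p_w(m)-p_w(m-r)-\epsilon r, \]
where $\epsilon\in(0,1/m)$ is a tie-breaking constant chosen below.

A \emph{probe} is a set $q$ of the form $[r]=\{0,\ldots,r\}$ or $\{r\}$, with $0\leq r<m$. The probe $q$ at \emph{height} $z$ is the valuation $h_{q,z}$ of the leader that has value $z-\epsilon r$ at $m-r$ for $r\in q$, and value $0$ elsewhere. Let $U_q(w)=\max_{r\in q}u_r(w)$, and let $\ell_q(w)$ be the maximizing $r$. Then
\begin{equation}\label{eq:U} |U_q(w)|\leq C\|w\|+1. \end{equation}
The \emph{level} of $h_{q,z}$ is $z+U_q(w)$. Up to a constant, this is the profit of the leader.

For $1\leq \rho<m$ let $\F_\rho=\{[0],\ldots,[m-1],\{\rho\}\}$. A \emph{join} is a pointwise maximum of valuations $h_{q,z_q}$ whose probes belong to a single $\F_\rho$. Joins are almost monotone. We only use heights above $C\|w\|+1$, so the leader must receive a quantity that he values. If one probe $q$ of a join has a strictly higher level than the rest, he leaves exactly $\ell_q(w)$ items.

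Let $h$ be a join, and let $\pi$ be the menu of follower $j$ against $h$ and $w_{-j}$. The ratio forces $\pi(m)$ to be finite. The \emph{score} of a quantity $x<m$ is $w_j(x)-\pi(x)+\pi(m)$, and the \emph{critical value} $B^j(h,w)$ is the highest score. Follower $j$ receives a quantity of highest score. Put $G^j_q(z,w)=B^j(h_{q,z},w)$. Against the probe $[0]$ every follower receives $0$ items, so $g^j(z)=G^j_{[0]}(z,w)$ does not depend on $w_j$. It may depend on $w_{-j}$.

\begin{lemma}\label{lem:max}
The function $G^j_q(\cdot,w)$ is nondecreasing, and $0\leq G^j_q(z,w)\leq C(z+\|w\|)$. If $h$ is the join of some $h_{q,z_q}$, and each $G^j_q(\cdot,w)$ is continuous at $z_q$, then $B^j(h,w)=\max_q G^j_q(z_q,w)$.
\end{lemma}

\begin{proof}
Replace the value $w_j(m)$ by some $b\geq0$. Then $j$ receives all items if $b$ is above the critical value, and does not if $b$ is below it. If he does not, the leader receives a quantity that he values, since otherwise the welfare is at most $\|w\|$. Taking $b=w_j(m)$, and then any $b>C(z+\|w\|)$, gives the two bounds.

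For fixed $b$ the menu of the leader is fixed. If $b<G^j_q(z,w)$, then at height $z$ he weakly prefers some quantity of $q$ to getting nothing, so at greater heights he strictly prefers it. This proves monotonicity, and also $B^j(h,w)\geq G^j_q(z,w)$ for all $z<z_q$. Conversely, suppose that $b>G^j_q(z'_q,w)$ with $z'_q>z_q$ for every $q$. Then under $h$ the leader strictly prefers getting nothing to every quantity that he values. So $j$ receives all items, and $b\geq B^j(h,w)$.
\end{proof}

An \emph{integer profile} is one whose valuations are integral and strictly increasing. A number is \emph{flat} if some $G^j_q(\cdot,w)$, with $w$ an integer profile, attains it at two different heights. There are only countably many flat numbers. The functions $g^j$ of integer profiles do not depend on $\epsilon$, so we may first fix $\eta\in(0,1)$ that is not the difference of two values that one of them attains twice. We then fix $\epsilon$ so that $u_0,\ldots,u_{m-1}$ are distinct at every integer profile $w$ and at every $w+_j\eta\one$. The next definition concerns only these profiles. From now on all heights and levels exceed $4C\|w\|$.

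\begin{definition}
A height $z$ is \emph{regular} for $(q,w)$ if for every follower $j$: (i) against $h_{q,z}$ a single quantity has the highest score; (ii) $G^j_q(\cdot,w+_j\sigma\,\id)$ is continuous at $z$ for every rational $\sigma\in[-1,1]$; and (iii) $g^j$ is continuous at $z+U_q(w)$.
\end{definition}

Conditions (ii) and (iii) exclude only countably many heights. Let $x_j(q,z,w)$ be the quantity of follower $j$ against $h_{q,z}$. These quantities sum to $\ell_q(w)$. We say that $j$ \emph{absorbs} at $(q,z,w)$ if $x_j(q,z,w)>0$. The \emph{top probes} of $j$ in a join are those that maximize $G^j_q(z_q,w)$.

\begin{lemma}\label{lem:join}
(a) In a join of probes at regular heights, the quantity of $j$ lies between the smallest and the largest $x_j(q,z_q,w)$ over his top probes. (b) If $z$ is regular, then all but countably many heights sufficiently close to $z$ are regular and give the same quantities.
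\end{lemma}

\begin{proof}
The function $\sigma\mapsto B^j(h,w+_j\sigma\,\id)$ is convex and piecewise linear. Its subdifferential at $0$ is the convex hull of the quantities of highest score. By Lemma~\ref{lem:max} and (ii), it is the maximum of the corresponding functions for the individual probes. By (i), these have derivatives $x_j(q,z_q,w)$ at $0$. This gives (a).

For (b), fix a rational $\sigma>0$ so small that at height $z$ the difference quotients between $0$ and $\pm\sigma$ both equal $x_j(q,z,w)$. By (ii), at nearby heights they change by less than $1/2$. Every quantity of highest score is an integer between them.
\end{proof}

\section{The Power of Deterministic Mechanisms with Few Bidders}

The proof has three steps. First we show that a follower who absorbs items influences the prices of the leader as he would in an affine maximizer, with a weight that may depend on the other followers. We have no such control over followers who absorb nothing. Second, we raise the valuations of absorbing followers only, so that the discount for $r$ items grows at a rate roughly proportional to $r$. This leads to a menu from which monotone valuations can select $m/2$ different quantities. Third, some follower must then receive $(m/2)^{1/N}$ different quantities, and this yields a fooling set.

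\head{Absorbing Followers} we begin with the main consequence of allocating all items.

\begin{lemma}\label{lem:absorb}
If $z$ is regular and $j$ absorbs at $(q,z,w)$, then $G^j_q(z,w)=g^j(z+U_q(w))$.
\end{lemma}

\begin{proof}
Let $a=z+U_q(w)$. Join $h_{q,z}$ with the probe $[0]$ at a regular height $a'$, and apply Lemma~\ref{lem:join}(a). If $a'>a$, the leader takes everything. So $[0]$ is a top probe of $j$, and $G^j_q(z,w)\leq g^j(a')$. If $a'<a$, the leader leaves $\ell_q(w)$ items. Each follower $i$ receives at most $x_i(q,z,w)$, hence exactly that many. So $q$ is a top probe of $j$, and $G^j_q(z,w)\geq g^j(a')$. Now let $a'\to a$.
\end{proof}

For an integer profile $w$, call $z$ \emph{good} for $(q,w)$ if it is regular and $G^j_q(z,w)$ is not flat for any absorbing $j$.

\begin{lemma}\label{lem:good}
Among the heights that satisfy (i) for $w$ and for all $N$ profiles $w+_j\eta\one$, all but countably many are good.
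\end{lemma}

\begin{proof}
We may assume regularity for all of these profiles. Suppose that $j$ absorbs at two such heights, with the same critical value $b$. At $w+_j\eta\one$ he still absorbs at both, with critical value $b+\eta$. By Lemma~\ref{lem:absorb}, $g^j$ attains both $b$ and $b+\eta$ twice, contrary to the choice of $\eta$. So each flat number excludes at most one height for each follower.
\end{proof}

Let $X_j(q,a,w)=x_j(q,a-U_q(w),w)$ be the quantity of $j$ when $q$ is placed at level $a$. Given $\rho$, follower $j$ is \emph{active} at $(a,w)$ if $X_j(q,a,w)>0$ for some $q\in\F_\rho$. For an active follower, Lemma~\ref{lem:absorb} extends to the probes at which he receives nothing.

\begin{lemma}\label{lem:active}
Suppose that $z_q=a-U_q(w)$ is good for $(q,w)$ for every $q\in\F_\rho$. If $j$ is active at $(a,w)$, then $G^j_q(z_q,w)=g^j(a)$ for every $q\in\F_\rho$.
\end{lemma}

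\begin{proof}
We omit $w$, and write $X_i(q)$ for $X_i(q,a,w)$. Let $X_j(q)>0$, and let $q'\neq[0]$ be another probe. The perturbations $\delta>\delta'>0$ below are small and chosen as in Lemma~\ref{lem:join}(b).

Join $q$ at level $a+\delta$, $[0]$ at level $a+\delta'$, and $q'$ at level $a$. The leader leaves $\ell_q$ items. If $X_i(q')>0$, then $G^i_{q'}(z_{q'})=g^i(a)<g^i(a+\delta')$, because $g^i(a)$ is not flat. Thus $q'$ is not a top probe of $i$. It follows that every follower $i$ receives at most $X_i(q)$, hence exactly $X_i(q)$. If $X_j(q')=0$, then $q$ must be a top probe of $j$, and letting $\delta\to0$ gives
\begin{equation}\label{eq:half} G^j_{q'}(z_{q'})\leq g^j(a). \end{equation}
If $X_j(q')>0$, then (\ref{eq:half}) is an equality by Lemma~\ref{lem:absorb}. So (\ref{eq:half}) holds for every active follower and every probe.

Now let $X_j(q')=0$, and join $q$ at level $a$ with $q'$ at level $a+\delta$. The leader leaves $\ell_{q'}$ items. If $X_i(q')>0$, then $G^i_{q'}(z_{q'}+\delta)=g^i(a+\delta)>g^i(a)\geq G^i_q(z_q)$ by (\ref{eq:half}), so $i$ receives $X_i(q')$. These followers take all $\ell_{q'}$ items, and $j$ receives none. Hence $q'$ is a top probe of $j$. Letting $\delta\to0$ gives the reverse of (\ref{eq:half}).
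\end{proof}

\head{The Grid} we now fix a finite set of integer profiles on which ties are rare. Let $M=(Cnm)^c$ for a sufficiently large absolute integer constant $c$. We repeatedly use that $M$ exceeds any fixed polynomial in $C,n,m$ and $\log M$. The construction has $P=\lceil 23N\log_2M\rceil$ phases. It uses an integer $Q\geq M$ and offsets $o\in\{1,\ldots,Q\}^N$, both chosen in Lemma~\ref{lem:safe}. Let $\Delta_p=QM^{2(p-1)}$.

The \emph{grid} of phase $p$ consists of the profiles with $w_j=s_j\,\id$, where each slope $s_j$ has the form $o_j+i\Delta_{p'}$ with integers $0\leq i\leq M^{21}$ and $1\leq p'\leq p$. It has at most $M^{22N}<2^P$ profiles. Within phase $p$ we put
\[ \Delta=\Delta_p,\qquad D=M^{22}\Delta,\qquad L=M^{22N+2},\qquad A=40CLD. \]
For $\xi:\{0,\ldots,m\}\to\{0,1\}$ with $\xi(0)=0$, let $d_\xi=\Delta(3\,\id+\xi)$. Given $\xi$, define three increasing families of integer profiles, where $k$ is a nonnegative integer:
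\begin{itemize}
\item A \emph{base} profile is $w$ or $w+_jd_\xi$, with $w$ in the grid.
\item A \emph{near} profile is $w+_jk\Delta\one$, with $w$ a base profile and $k\leq 4m^2$. There are at most $M^{22N+1}$ of these, each of norm at most $D$.
\item A \emph{test} profile is $w+_jk\Delta\one$, with $w$ a near profile and $k\Delta\leq 2LD$. Its norm is at most $3LD-1$, so all heights from $A/2$ upward are allowed.
\end{itemize}

\begin{definition}
A level $a\in[A,2A]$ is \emph{$\xi$-safe} if the following hold.
\begin{itemize}
\item[(S1)] The height $a+y$ is good for all probes and all test profiles, whenever $|y|\leq A/2$ and $y$ is a sum of at most three terms $\pm U_q(w)$ with test profiles $w$.
\item[(S2)] For all near profiles $w$ and all $j$ and $q$, with $z=a-U_q(w)$ and $\hat w=w+_jLD\one$,
\[ G^j_q(z,\hat w)-G^j_q(z-8CD,\hat w)<(L-1)D. \]
\end{itemize}
Let $\A$ be the set of levels that are $\xi$-safe for at least half of the functions $\xi$.
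\end{definition}

All sets of heights that we measure are Borel, since they are defined through countably many monotone functions of the height.

\begin{lemma}\label{lem:safe}
There are $Q=M^{O(N)}$ and offsets $o$ such that in every phase $\A$ has measure at least $A/2$.
\end{lemma}

\begin{proof}
Fix a phase and $\xi$, and choose $o$ and $a$ uniformly. The test profiles form a list of length at most $\Gamma=M^{O(N)}$, a bound independent of $Q$. In each entry, $w_i$ is $o_i\,\id$ plus a function that does not depend on $o$. Fix an entry, a probe, a height and $o_{-i}$. The menu of $i$ is then fixed, and his highest score is a convex function of $o_i$ with fewer than $m$ breakpoints. So (i) fails with probability at most $Nm/Q$. The same is true after adding $\eta\one$ to a follower.

There are at most $2m$ probes. By Lemma~\ref{lem:good}, the heights in $[A/2,5A/2]$ that are not good for some probe and test profile have expected measure at most $4An^2m^2\Gamma/Q$. For each $o$ there are at most $(4m\Gamma+1)^3$ shifts $y$, none of which depends on $a$. Thus, for a suitable $Q=M^{O(N)}$, (S1) fails with probability at most $1/(8P)$. Average over $\xi$ and sum over the phases. We obtain one $o$ for which, in every phase, (S1) fails for at most $1/8$ of the pairs $(\xi,a)$.

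In (S2) the function $G^j_q(\cdot,\hat w)$ is monotone, with values in $[0,4CA]$ on the relevant range. So the integral of the left side over $a$ is at most $8CD\cdot4CA$. By Markov's inequality each instance of (S2) fails with probability at most $32C^2/(L-1)$, and the union of these events has probability at most $1/8$. In total, at most $1/4$ of the pairs $(\xi,a)$ are unsafe. The lemma follows from Markov's inequality.
\end{proof}

\head{Linearity} a follower who raises his valuation keeps absorbing against a fixed height. We need the same against a fixed level.

\begin{lemma}\label{lem:persist}
Let $a$ be $\xi$-safe, and let $w$ and $w'=w+_jd$ be near profiles with $d$ nondecreasing. If $X_j(q,a,w)>0$, then $X_j(q,a,w')>0$.
\end{lemma}

\begin{proof}
Write $G,U,g$ for $G^j_q,U_q,g^j$. Let $z=a-U(w)$ and $b=G(z,w)=g(a)$. For $i\leq 2L$ put $w^{(i)}=w+_jiD\one$ and $w'^{(i)}=w'+_jiD\one$. At height $z$, follower $j$ faces the same menu in all of these profiles, so he absorbs in all of them. Since $0\leq d\leq D$,
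\[ G(z,w^{(i)})\leq G(z,w'^{(i)})\leq G(z,w^{(i+1)}). \]
These values are not flat, so Lemma~\ref{lem:absorb} gives $U(w^{(i)})\leq U(w'^{(i)})\leq U(w^{(i+1)})$. By (\ref{eq:U}), the nonnegative numbers $\varphi_i=U(w'^{(i)})-U(w^{(i)})$, for $L\leq i<2L$, sum to at most $8CLD$. Fix such an $i$ with $\varphi_i\leq 8CD$. The height $z'=z-\varphi_i$ is good by (S1). By (S2),
\[ G(z',w'^{(i)})\geq G(z-8CD,w^{(L)})>G(z,w^{(L)})-(L-1)D=b+D\geq G(z',w'). \]
The score of $0$ is the same at $w'$ and at $w'^{(i)}$, so $j$ absorbs at $(q,z',w'^{(i)})$. By Lemma~\ref{lem:absorb},
\[ G(z',w'^{(i)})=g(z+U(w^{(i)}))=G(z,w^{(i)})=b+iD. \]
Hence at height $z'$ and profile $w'$, the highest score of a positive quantity is exactly $b$. The score of $0$ is at most $G(z',w)\leq b$. There are no ties, so $j$ absorbs at $(q,z',w')$, and $g(z'+U(w'))=b=g(a)$. As $b$ is not flat, $z'=a-U(w')$.
\end{proof}

Given $\rho$, define the \emph{weight} of $j$ by $\kappa_j(w)=\max_{q\in\F_\rho}\big(U_q(w+_j\Delta\one)-U_q(w)\big)$.

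\begin{lemma}\label{lem:linear}
Let $a$ be $\xi$-safe. Let $w$ and $w'=w+_jd$ be base profiles, with $d$ nondecreasing and $d\leq4m^2\Delta$. Suppose that $j$ is active at $(a,w)$, and let $\kappa=\kappa_j(w)$.
\begin{itemize}
\item[(a)] We have $0<\kappa\leq4C\Delta$ and $g^j(a+\kappa)=g^j(a)+\Delta$. Moreover, $j$ is active at $(a,w')$ and $\kappa_j(w')=\kappa$.
\item[(b)] For $q\in\F_\rho$, with $x=X_j(q,a,w)$ and $x'=X_j(q,a,w')$,
\[ \lfloor d(x)/\Delta\rfloor\,\kappa\;\leq\; U_q(w')-U_q(w)\;\leq\;\lceil d(x')/\Delta\rceil\,\kappa. \]
\item[(c)] If all increments of $d$ are at least $2\Delta$, then $x'\geq x$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit the superscript $j$. Let $b=g(a)$ and $w^{[k]}=w+_jk\Delta\one$. Choose $q_0\in\F_\rho$ with $X_j(q_0,a,w)>0$. Put $z_0=a-U_{q_0}(w)$ and $\kappa_0=U_{q_0}(w^{[1]})-U_{q_0}(w)$. By Lemmas~\ref{lem:persist} and~\ref{lem:absorb}, $j$ absorbs at both $(q_0,z_0,w)$ and $(q_0,z_0-\kappa_0,w^{[1]})$, with critical value $b$. Hence he absorbs at both $(q_0,z_0,w^{[k]})$ and $(q_0,z_0-\kappa_0,w^{[k+1]})$, with critical value $b+k\Delta$. For $k\Delta\leq D$ this value is not flat, by (S1). So the two levels coincide, which means that $U_{q_0}(w^{[k+1]})=U_{q_0}(w^{[k]})+\kappa_0$. Consequently
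\begin{equation}\label{eq:lin} g(a+k\kappa_0)=b+k\Delta\qquad(0\leq k\leq D/\Delta), \end{equation}
and none of these values is flat. In particular $\kappa_0>0$. Applying (\ref{eq:U}) to $w$ and $w^{[D/\Delta]}$ gives $\kappa_0\leq4C\Delta$.

Next let $\tilde w=w+_j\tilde d$ be a near profile, with $\tilde d$ nondecreasing and $\tilde d\leq4m^2\Delta$. By Lemma~\ref{lem:persist}, $j$ is active at $(a,\tilde w)$. For $q\in\F_\rho$ and $z=a-U_q(w)$ we claim that
\[ g\big(a+U_q(\tilde w)-U_q(w)\big)=G_q(z,\tilde w). \]
If $j$ absorbs at $(q,z,\tilde w)$, this is Lemma~\ref{lem:absorb}. Otherwise $G_q(z,\tilde w)=G_q(z,w)$. By Lemma~\ref{lem:active}, both $G_q(z,w)$ and $G_q(a-U_q(\tilde w),\tilde w)$ equal $b$. As $b$ is not flat, $U_q(\tilde w)=U_q(w)$, and the claim holds again.

Comparing scores gives $b+\tilde d(x)\leq G_q(z,\tilde w)\leq b+\max\tilde d$. With the claim and (\ref{eq:lin}) we get
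\begin{equation}\label{eq:sandwich} \lfloor\tilde d(x)/\Delta\rfloor\,\kappa_0\leq U_q(\tilde w)-U_q(w)\leq\lceil\max\tilde d/\Delta\rceil\,\kappa_0. \end{equation}
Taking $\tilde d=\Delta\one$ shows that $\kappa_0=\kappa$. Thus $\kappa$ is the unique solution of $g(a+\kappa)=b+\Delta$. The same argument applies at $w'$, with the same function $g$. This proves (a).

Taking $\tilde d=d$ gives the lower bound in (b). For the upper bound, let $k=\lceil d(x')/\Delta\rceil$ and $z'=a-U_q(w')$. At height $z'$, the score of $x'$ at $w^{[k]}$ is at least its score at $w'$. So by Lemma~\ref{lem:active},
\[ G_q(z',w^{[k]})\geq G_q(z',w')=b=G_q\big(a-U_q(w^{[k]}),w^{[k]}\big). \]
As $b$ is not flat, $U_q(w')\leq U_q(w^{[k]})$, which is at most $U_q(w)+k\kappa$ by (\ref{eq:sandwich}). Finally, under the assumption of (c), $x'<x$ would make the upper bound in (b) smaller than the lower bound.
\end{proof}

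\head{The Walk} the \emph{margin} of $r\geq1$ at $w$ is $U_{[r]}(w)-U_{[r-1]}(w)$. If it is positive, then $\ell_{[r]}(w)=r$. Each phase gives a positive margin to one prescribed $\rho$ while preserving the earlier ones.

Fix a phase and $\rho$, and let $T=M^{20}$. A \emph{move} of follower $j$ replaces his slope $s_j$ by $o_j+(\lceil(s_j-o_j)/\Delta\rceil+3m)\Delta$, an increase of between $3m\Delta$ and $(3m+1)\Delta$. Denote the resulting profile by $w^{+j}$. We only consider grid profiles $w$ with slopes at most $5mT\Delta$, so $w^{+j}$ is in the grid too.

Let $\nu$ be the uniform distribution on $\A$. Let $\A_j(w)$ be the set of levels in $\A$ at which $j$ is active, and let $\alpha_j(w)=\nu(\A_j(w))$. The \emph{rate} of $j$ is $\lambda_j(w)=\alpha_j(w)\Delta/\kappa_j(w)$, or $0$ if $\alpha_j(w)=0$. Lemma~\ref{lem:linear}(a) gives
\begin{equation}\label{eq:rate} \frac{\alpha_j(w)}{4C}\leq\lambda_j(w)\leq8C,\qquad \lambda_j(w^{+j})\geq\lambda_j(w). \end{equation}
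Here the bound $8C$ holds because $\alpha_j\Delta A/2\leq\int_A^{2A}(g^j(a+\kappa_j)-g^j(a))\,da\leq4CA\kappa_j$.

By Lemma~\ref{lem:linear}(c), a move never decreases the quantities of the follower who moves. We measure their increase by
\[ e_j(w)=\int_{\A_j(w)}\sum_{q\in\F_\rho}\big(X_j(q,a,w^{+j})-X_j(q,a,w)\big)\,d\nu(a),\qquad e(w)=\sum_je_j(w). \]
Integrate Lemma~\ref{lem:linear}(b) over $\A_j(w)$, multiply by $\Delta/\kappa_j(w)$, and sum over the followers with $\alpha_j(w)>0$. Since $\sum_jX_j(q,a,w)=\ell_q(w)$, for every $q\in\F_\rho$ we obtain
\begin{equation}\label{eq:drift} 3m\Delta\,\ell_q(w)\leq\sum_j\lambda_j(w)\big(U_q(w^{+j})-U_q(w)\big)\leq(3m+1)\Delta\,\big(\ell_q(w)+e(w)\big). \end{equation}

\begin{lemma}\label{lem:phase}
Let $w$ be a grid profile with slopes at most $5mM^{18}\Delta$, at which every element of a set $R$ has margin at least $M^{17}\Delta$. Then there is a grid profile $w^*$ with slopes at most $5mM^{20}\Delta$ and $e(w^*)<1/2$, at which every element of $R\cup\{\rho\}$ has margin at least $M^{19}\Delta$.
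\end{lemma}

\begin{proof}
Define a random walk $W_0=w,W_1,\ldots,W_T$. At each step choose a uniform follower $j$, a fair coin $\omega$ and a uniform $\theta\in(0,1]$. Move $j$ if $\omega$ is heads and $\lambda_j(W_t)\geq8C\theta$. Otherwise stay. Each slope runs through a fixed increasing sequence of $T+1$ values, all at most $5mT\Delta$. In particular, the entropy of $W_T$ satisfies $H(W_T)\leq N\ln(T+1)$.

We first show that $e(W_t)$ is usually small. For fixed $(j,\omega,\theta)$ the step is an injective map on the reachable profiles, because by (\ref{eq:rate}) the image of a profile that moves would also move. Hence $H(W_{t+1}\mid j,\omega,\theta)=H(W_t)$. Let $\tau_{t,j}$ be the total variation distance between the laws of $W_{t+1}$ given $(j,\text{heads})$ and given $(j,\text{tails})$. By the chain rule for mutual information and Pinsker's inequality,
\[ H(W_{t+1})-H(W_t)=I(W_{t+1};j,\omega,\theta)\geq I(W_{t+1};\omega\mid j)\geq\frac1{2N}\sum_j\tau_{t,j}^2. \]
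So the average of $\tau_{t,j}^2$ over $t<T$ and $j$ is at most $2N\ln(T+1)/T$.

The function $\Phi_j(w)=\int\sum_{q\in\F_\rho}X_j(q,a,w)\,d\nu(a)$ takes values in $[0,m^2]$, and $\Phi_j(w^{+j})-\Phi_j(w)\geq e_j(w)$. Comparing its expectations under the two laws gives $\mathbb E[\lambda_j(W_t)e_j(W_t)]\leq8Cm^2\tau_{t,j}$. Also $e_j\leq m^2\alpha_j\leq4Cm^2\lambda_j$, so $\mathbb E[e_j(W_t)^2]\leq32C^2m^4\tau_{t,j}$. By Jensen's inequality,
\begin{equation}\label{eq:error} \mathbb E\sum_{t<T}e(W_t)\leq6Cm^2NT\Big(\frac{2N\ln(T+1)}T\Big)^{1/4}\leq\frac{M^{16}}4. \end{equation}

Now consider the processes $Y_t=U_q(W_t)-U_{[r-1]}(W_t)$, where either $r\in R$ and $q=[r]$, or $r=\rho$ and $q=\{\rho\}$. There are at most $m$ of them. We have $\ell_q(W_t)=r$ in the first case whenever $Y_t>0$, and in the second case always. Follower $j$ moves with probability $\lambda_j/(16CN)$, and $\ell_{[r-1]}\leq r-1$. So when $\ell_q(W_t)=r$, (\ref{eq:drift}) shows that the conditional expectation of $Y_{t+1}-Y_t$ is at least
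\[ \frac{\Delta}{16CN}\Big(3mr-(3m+1)\big(r-1+e(W_t)\big)\Big)\geq\gamma\Delta\big(1-2e(W_t)\big),\qquad\gamma=\frac m{8CN}. \]
By Lemma~\ref{lem:linear}, $|Y_{t+1}-Y_t|\leq16Cm^2\Delta$. So the martingale obtained by subtracting these conditional expectations from $Y_t-Y_0$ has variance at most $T(16Cm^2\Delta)^2$. By Kolmogorov's maximal inequality, with probability at least $3/4$ all of these martingales stay within $M^{16}\Delta$ of zero. By (\ref{eq:error}), there is such a run that also has $\sum_{t<T}e(W_t)\leq M^{16}$. On this run, induction on $t$ gives
\[ Y_t\geq Y_0+\Delta\big(\gamma t-(2\gamma+1)M^{16}\big)>Y_0+\Delta\big(\gamma t-M^{17}\big). \]
Indeed, for $r\in R$ the right side is nonnegative, so the condition $\ell_q(W_t)=r$ persists.

Choose $t\in[T/2,T)$ with $e(W_t)<1/2$, and let $w^*=W_t$. We have $\gamma t\geq3M^{19}$, and $Y_0\geq-M^{19}\Delta$ by (\ref{eq:U}). So every process has $Y_t\geq M^{19}\Delta$. For $q=\{\rho\}$, a positive $Y_t$ equals the margin of $\rho$.
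\end{proof}

Running one phase for every $\rho$ would require very long numbers. A counting argument shows that $P$ phases suffice.

\begin{lemma}\label{lem:rich}
In the last phase there are a grid profile $w$, with slopes at most $5mT\Delta$, and a choice of $\rho$, such that $e(w)<1/2$ and at least $(m-1)/2$ numbers $r$ have positive margin at $w$.
\end{lemma}

\begin{proof}
Take any sequence $(\rho_1,\ldots,\rho_P)\in\{1,\ldots,m-1\}^P$. Start from the slopes $o$ and $R=\emptyset$, and apply Lemma~\ref{lem:phase} with $\rho_p$ in phase $p$. Since $\Delta_{p+1}=M^2\Delta_p$, the conclusion of each phase supplies the assumption of the next. We end at a grid profile where all $\rho_p$ have positive margin. The grid has fewer than $2^P$ profiles, so one profile is reached by at least $((m-1)/2)^P$ sequences. These sequences use at least $(m-1)/2$ different numbers. Let $\rho$ be the last entry of one of them.
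\end{proof}

\begin{theorem}\label{thm:lower}
Consider a deterministic mechanism for extended multi-unit auctions with $n\geq2$ bidders that is truthful and has ratio $C$ on all real almost monotone valuations. Computing its allocation requires at least $(m/2)^{1/(n-1)}-2$ bits of communication. This holds even on monotone valuations whose values are integers of $O(n\log^2(Cnm))$ bits.
\end{theorem}

\begin{proof}
Take $w$ and $\rho$ from Lemma~\ref{lem:rich}. The levels at which the move of some active follower changes one of his quantities have $\nu$-measure at most $e(w)<1/2$. The levels at which some follower with $\alpha_j(w)\leq1/(2N)$ is active have $\nu$-measure at most $1/2$. Fix a level $a\in\A$ of neither kind.

For $r=0$ and for every $r$ of positive margin, the vector $(X_j([r],a,w))_{j\leq N}$ sums to $r$. This gives at least $m/2$ different vectors, so some coordinate $j$ takes at least $(m/2)^{1/N}$ values. Choose a set $S$ of $K\geq(m/2)^{1/N}-1$ numbers $r$, with $K\geq1$, whose quantities $x_r=X_j([r],a,w)$ are positive and distinct. Follower $j$ is active at $(a,w)$, so by (\ref{eq:rate}) his weight satisfies $\kappa\geq\Delta/(16CN)\geq3$.

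Let $\Xi$ be the set of functions $\xi$ for which $a$ is $\xi$-safe. For $\xi\in\Xi$ put $w^\xi=w+_jd_\xi$. Lemma~\ref{lem:linear}(c) applies from $w$ to $w^\xi$, and also from $w^\xi$ to $w^{+j}$, where the increments are at least $(3m-4)\Delta\geq2\Delta$. The quantities of $j$ at level $a$ are the same at $w$ and at $w^{+j}$, hence also at $w^\xi$. So Lemma~\ref{lem:linear}(b) gives
\[ U_{[r]}(w^\xi)=U_{[r]}(w)+\kappa\big(3x_r+\xi(x_r)\big)\qquad(r\in S). \]

Let $V=4CD$ and $V^\xi_r=\lfloor V-U_{[r]}(w^\xi)\rfloor-2$. Since $0\leq U_{[r]}(w^\xi)\leq CD+1$, we have $CD<V^\xi_r<V$. Let $v^\xi$ be the smallest monotone valuation with $v^\xi(m)=V$ and $v^\xi(m-r)\geq V^\xi_r$ for all $r\in S$. Suppose that the leader has the valuation $v^\xi$ and the followers have the profile $w^{\xi'}$. He receives a quantity that he values. After adding his price for $m$ to all profits, taking all items gives him $V$. The best profit that the value $V_r^\xi$ gives him is
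\[ V^\xi_r+\max_{r'\leq r}\big(u_{r'}(w^{\xi'})+\epsilon r'\big), \]
which lies strictly between $V+\kappa\delta_r-3$ and $V+\kappa\delta_r-1$, where $\delta_r=\xi'(x_r)-\xi(x_r)$. Therefore he receives all items if and only if $\xi'(x_r)\leq\xi(x_r)$ for every $r\in S$.

In particular, he receives all items on every input $(v^\xi,w^\xi)$. If $\xi,\xi'\in\Xi$ differ at some $x_r$, then on one of the inputs $(v^\xi,w^{\xi'})$ and $(v^{\xi'},w^\xi)$ he does not. So $(v^\xi,w^\xi)$ and $(v^{\xi'},w^{\xi'})$ have different transcripts. Since $\Xi$ contains at least half of all functions $\xi$, it has at least $2^{K-1}$ different restrictions to $\{x_r:r\in S\}$. The protocol thus needs at least $K-1$ bits. All values are integers of size at most $V=4CQM^{2P+20}=2^{O(N\log^2M)}$.
\end{proof}

Without incentives the problem is easy for every $n$. The bidders announce their highest values. Let $v_{\max}$ be the largest. Each bidder rounds his values down to multiples of $\delta v_{\max}/n$, and sends the rounded valuation by listing its exceptional quantity and its $O(n/\delta)$ steps. The best allocation for the rounded valuations loses at most $\delta v_{\max}$, which is at most a $\delta$ fraction of the optimum. So for every fixed $n$, the gap between algorithms and deterministic truthful mechanisms with polynomial communication is unbounded.

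\section{The Power of Deterministic Mechanisms with Many Bidders}

Recall that maximizing the welfare over a fixed set of allocations is truthful with VCG payments. We need such a set in which every bidder can receive every positive quantity, while the others receive only a few different quantities.

\begin{theorem}\label{thm:upper}
For every $n\geq2$ there is a deterministic truthful mechanism for extended multi-unit auctions with ratio $n$, in which the bidders send $O(n\cdot m^{1/(n-1)})$ values and $n$ quantities.
\end{theorem}

\begin{proof}
Let $b=\lceil m^{1/(n-1)}\rceil$. For every bidder $i$ and every $1\leq t\leq m$, write $m-t=\sum_{k=0}^{n-2}a_kb^k$ in base $b$. Put in the range the allocation that gives $t$ items to $i$, and gives $a_0,a_1b,\ldots,a_{n-2}b^{n-2}$ items to the other bidders in increasing order of their indices. Call $i$ the owner of this allocation. The best allocation in the range has welfare at least $\max_{i,t}v_i(t)$, which is at least $1/n$ of the optimum.

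When bidder $j$ is not the owner, his digit position is $j-1$ or $j-2$. So he has at most $2b$ possible quantities, and he announces their values. Each bidder can now find the best allocation that he owns, and announces its $t$ and $v_i(t)$. The transcript determines the best allocation in the range and the value of every bidder for it. We pay each bidder the total value of the others.
\end{proof}

This theorem bounds communication only, and not the local computation of the bidders. Since $m^{1/(n-1)}$ is polynomial in $n$ and $\log m$ exactly when $n=\Omega(\log m/\log\log m)$, the two theorems give the following threshold.

\begin{corollary}
Let the number of bidders be $n=n(m)\geq2$. Extended multi-unit auctions over real valuations admit deterministic truthful mechanisms with polynomial communication and ratio $2^{poly(n,\log m)}$ if and only if $n=\Omega(\log m/\log\log m)$. In that case ratio $n$ is achievable.
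\end{corollary}

\section{The Power of One Random Bit}

For two bidders, Dobzinski \cite{D09} observed that a random dictator achieves ratio $2$. One coin gives a constant ratio for every $n$. We use it to choose a sink whose report is ignored, a device familiar from budget-balanced mechanisms (see \cite{NSa19}).

Dobzinski and Nisan \cite{DN07} give a deterministic truthful $2$-approximation for monotone multi-unit auctions that uses $poly(n,\log m)$ value queries. Choose bidder $1$ or bidder $2$ uniformly as the sink, and run their mechanism on the other bidders with the valuations $\bar v_i(x)=\max_{t\leq x}v_i(t)$. A bidder who is assigned $x$ items keeps his favorite quantity $t\leq x$. The sink receives the rest for free.

No report gives bidder $i$ a value above $\bar v_i(x)$ from an assignment of $x$ items, so the mechanism is truthful for each outcome of the coin. Ignoring the sink loses at most half of the optimum in expectation, so the ratio is $4$. By Theorem~\ref{thm:lower}, for every fixed $n$ the gap between deterministic truthful mechanisms and universally truthful mechanisms with a single random bit, both with polynomial communication, is unbounded.

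Two questions remain. We do not know the best deterministic ratio above the threshold. Also, our proof uses truthfulness at real valuations, although its hard instances are integral. It would be interesting to prove the same bound for mechanisms that are defined only on a bounded range of integers.

\end{document}
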